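\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\BA}{\bm{A}}
\newcommand{\BD}{\bm{D}}
\newcommand{\BE}{\bm{E}}
\newcommand{\BF}{\bm{F}}
\newcommand{\BH}{\bm{H}}
\newcommand{\BI}{\bm{I}}
\newcommand{\BP}{\bm{P}}
\newcommand{\BW}{\bm{W}}
\newcommand{\BDelta}{\bm{\Delta}}
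\newcommand{\mi}{\mathrm{i}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\bf A short proof of the entrywise guarantees for spectral rank aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well does a spectral method estimate the score of every single item from sparse and corrupted pairwise differences? For the Erd\H{o}s--R\'enyi outliers model, Zhong and Ling answered this question with $\ell_\infty$-norm eigenvector bounds for an unnormalized and a normalized algorithm, each obtained by a leave-one-out analysis. We give one short proof for both algorithms. It consists of a geometric series and a single count of walks, and it requires no leave-one-out matrices, no Davis--Kahan theorem, and no concentration inequality other than Markov's. The unnormalized bound is recovered without loss, down to the order of $n\log n$ comparisons. For the normalized algorithm, the proof needs a weaker assumption and reduces the factors $\lambda^{-3}$ and $\lambda^{-8}$ in the error bounds to $\lambda^{-2}$ and $\lambda^{-1}$, where $\lambda$ is the rescaled minimum expected degree.
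\end{abstract}

\section{Introduction}

Suppose that $n$ items have unknown scores $r_1,\dots,r_n$, and that we see only a few of the differences $r_i-r_j$, many of them replaced by outliers. Can every item be placed near its true position? The matrix of all differences has rank two, which suggests reading the scores off a top eigenvector of the data. A guarantee for each item then calls for an eigenvector perturbation bound in the $\ell_\infty$-norm.

Zhong and Ling~\cite[Theorems 3.2 and 3.4]{ZL23} gave such bounds under the Erd\H{o}s--R\'enyi outliers (ERO) model. For evenly spaced scores and a fixed fraction of outliers, they need only an order of $n\log n$ comparisons. The purpose of this paper is to prove their two theorems by a simpler argument.

\subsection{Related works}

The algorithms considered here go back to d'Aspremont, Cucuringu and Tyagi~\cite{DCT21}. Their $\ell_\infty$-bound covers the unnormalized algorithm and, for evenly spaced scores, uses $n^{4/3}$ comparisons up to logarithmic factors.

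At logarithmic degree, the usual route to entrywise bounds is the leave-one-out technique~\cite{AFWZ20,CFMW19,ZB18}. It compares the eigenvector with those of $n$ auxiliary matrices, each missing the noise in one row and column. It was extended to degree-normalized matrices in~\cite{DLS21}, and it is still the tool for such bounds in recent works~\cite{LWW26,ZL26}.

We take a second route, which expands the eigenvector in a Neumann series and bounds the powers of the noise by counting walks. It was used by Erd\H{o}s, Knowles, Yau and Yin~\cite{EKYY13} and developed by Eldridge, Belkin and Wang~\cite{EBW18}; see also~\cite{TV25}, and~\cite{FK81} for the classical count for traces. The estimates in~\cite{EBW18} lose logarithmic factors, and their application to block models needs degree $(\log n)^{c}$ with $c>2$. The closest precedent for our probabilistic step is the work of Chen, Cheng and Fan~\cite{CCF21}, who pay only $\sqrt{\log n}$ per power when all $n^2$ noise entries are independent. We borrow three ideas from this line of work: the series itself, a moment of order about $(\log n)/k$ for the $k$-th power, and the operator norm for the powers beyond $\log n$.

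\vskip0.2cm

The statements we prove are those of~\cite{ZL23}, and our contribution is the proof. It rests on two observations. First, a crude count of walks is already accurate enough, and it does not depend on whether a walk crosses the edge it has picked or stays in place. One count therefore covers the anti-symmetric noise, the fluctuation of the degrees, all products of these two dependent matrices, and their operator norms. Second, the scaling of the eigenvector that is natural for the series gives exactly the phase chosen by the algorithms, so no rotation angle has to be estimated.

\subsection{Outline of the paper}

Section~\ref{s:prelim} recalls the model and the algorithms. Section~\ref{s:main} states the theorems and explains the method. The complete proof is in Section~\ref{s:A}, which is deterministic, and Section~\ref{s:B}, which contains the count.

\subsection{Notations}

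We write $\mi=\sqrt{-1}$, $\bone$ for the all-one vector, $\be_i$ for the standard basis vectors, and $\langle\bw,\bz\rangle=\bw^H\bz$. The $\ell_q$-norm is $\|\cdot\|_q$. Without a subscript, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The relation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$. A top eigenvector is an eigenvector for the largest eigenvalue.

\section{Preliminaries}\label{s:prelim}

\subsection{The Erd\H{o}s--R\'enyi outliers model}

Fix $\eta,p\in(0,1]$ and a non-constant score vector $\br\in[-M,M]^n$. The data matrix $\BH$ is anti-symmetric, and its entries above the diagonal are independent with
\[
H_{ij}=\begin{cases}
r_i-r_j, & \text{with probability } \eta p,\\
\text{a uniform sample from } [-M,M], & \text{with probability } (1-\eta)p,\\
0, & \text{with probability } 1-p.
\end{cases}
\]
The signal and the noise are
\[
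\bar{\BH}=\E\BH=\eta p(\br\bone^\top-\bone\br^\top),\qquad \BDelta=\BH-\bar{\BH}.
\]
The Hermitian matrix $\mi\bar{\BH}$ has two nonzero eigenvalues $\pm\bar\sigma$, where $\bar\sigma=\eta p\sqrt n\,\|\br-\alpha\bone\|$ and $\alpha=\bone^\top\br/n$. The degree matrix $\BD$ is diagonal with $D_{ii}=\sum_j|H_{ij}|$. Its mean $\bar{\BD}$ satisfies
\begin{equation}\label{eq:barD}
0<\bar D_{ii}=\eta p\sum_{j=1}^n|r_i-r_j|+\frac{(1-\eta)p(n-1)M}{2}\le 2pnM .
\end{equation}

\subsection{Spectral ranking algorithms}

Let $\bphi_1$, $\bar{\bphi}_1$, $\bpsi_1$ and $\bar{\bpsi}_1$ be unit top eigenvectors of $\mi\BH$, $\mi\bar{\BH}$, $\mi\BD^{-1}\BH$ and $\mi\bar{\BD}^{-1}\bar{\BH}$, respectively. As in~\cite{ZL23}, each is rotated so that its real part is orthogonal to $\bone$. More precisely, we require that
\begin{equation}\label{eq:phase}
\text{the sum of the entries of the eigenvector lies in } -\mi\,[0,\infty).
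\end{equation}
The opposite choice of sign would not affect either theorem below.

\paragraph{Unnormalized spectral ranking} Sort the items by the entries of $\Real\bphi_1$. The population counterpart $\Real\bar{\bphi}_1$ is a positive multiple of $\br-\alpha\bone$.

\paragraph{Normalized spectral ranking} Sort the items by the entries of $\BD\Real\bpsi_1$. The population counterpart $\bar{\BD}\Real\bar{\bpsi}_1$ is a positive multiple of $\br-\gamma\bone$, where $\gamma=\bone^\top\bar{\BD}^{-1}\br/\bone^\top\bar{\BD}^{-1}\bone$. Both population eigenvectors are computed in Section~\ref{ss:mean}.

\section{Main results}\label{s:main}

The bounds involve two parameters from~\cite{ZL23}, the signal-to-noise ratio and the rescaled minimum expected degree:
\[
\SNR=\frac{\bar\sigma}{M\sqrt{pn\log n}}=\sqrt{\frac{\eta^2pn}{\log n}}\cdot\frac{\|\br-\alpha\bone\|}{\sqrt n M},
\qquad
\lambda=\frac{\min_i\bar D_{ii}}{pnM}\in(0,2].
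\]
The accuracy of the scores is measured by the relative error
\[
R(\bz,\bw)=\min_{\pm}\frac{1}{\|\bw\|_\infty}\left\|\frac{\|\bw\|}{\|\bz\|}\bz\pm\bw\right\|_\infty ,
\]
which does not change when $\bz$ or $\bw$ is multiplied by a nonzero real number.

\subsection{$\ell_\infty$-norm perturbation}

Throughout, $C_0$ is a sufficiently large absolute constant. The first assumption is the one written as $\SNR\gtrsim1$ in~\cite{ZL23}.

\begin{assumption}\label{as:1}
$\SNR\ge C_0$.
\end{assumption}

\begin{theorem}[\bf Unnormalized spectral ranking]\label{thm:1}
Under Assumption~\ref{as:1}, with probability at least $1-4n^{-2}$,
\[
\|\bphi_1-\beta\bar{\bphi}_1\|_\infty\lesssim\SNR^{-1}\|\bar{\bphi}_1\|_\infty,
\qquad
R(\bx,\bar{\bx})\lesssim\SNR^{-1},
\]
where $\beta=\langle\bar{\bphi}_1,\bphi_1\rangle/|\langle\bar{\bphi}_1,\bphi_1\rangle|$, $\bx=\Real\bphi_1$ and $\bar{\bx}=\Real\bar{\bphi}_1$.
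\end{theorem}

For the normalized algorithm, the signal must also compensate for uneven degrees.

\begin{assumption}\label{as:2}
$\SNR\ge C_0\lambda^{-2}$.
\end{assumption}

\begin{theorem}[\bf Normalized spectral ranking]\label{thm:2}
Under Assumption~\ref{as:2}, with probability at least $1-4n^{-2}$, the matrix $\BD$ is invertible and
\[
\|\bpsi_1-\beta\bar{\bpsi}_1\|_\infty\lesssim\lambda^{-2}\,\SNR^{-1}\|\bar{\bpsi}_1\|_\infty,
\qquad
R(\BD\bx,\bar{\BD}\bar{\bx})\lesssim\lambda^{-1}\,\SNR^{-1},
\]
where $\beta=\langle\bar{\bpsi}_1,\bpsi_1\rangle/|\langle\bar{\bpsi}_1,\bpsi_1\rangle|$, $\bx=\Real\bpsi_1$ and $\bar{\bx}=\Real\bar{\bpsi}_1$.
\end{theorem}

Theorem~\ref{thm:1} is~\cite[Theorem 3.2]{ZL23} with an explicit probability. Since $\lambda\le2$, Theorem~\ref{thm:2} implies~\cite[Theorem 3.4]{ZL23}, which assumes $\SNR\gtrsim\lambda^{-3}$ and has the factors $\lambda^{-3}$ and $\lambda^{-8}$ in its two bounds.

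As in~\cite{DCT21,ZL23}, a guarantee for the ranking follows. Let $\rho_\infty$ be the maximum, over $i$, of the fraction of items $j\ne i$ that the algorithm puts on the wrong side of $i$.

\begin{corollary}[\bf Maximum displacement]\label{cor:disp}
Suppose that $\omega=\min_{i\ne j}|r_i-r_j|>0$. Under the assumptions and with the probabilities of Theorems~\ref{thm:1} and~\ref{thm:2}, the two algorithms satisfy, respectively,
\[
\rho_\infty\lesssim\frac{\|\br-\alpha\bone\|_\infty}{n\omega\,\SNR}
\qquad\text{and}\qquad
\rho_\infty\lesssim\frac{\|\br-\gamma\bone\|_\infty}{n\omega\lambda\,\SNR}.
\]
\end{corollary}

\subsection{Main technique: one series and one count}

\paragraph{Proof sketch for Theorem~\ref{thm:1}}
Let $\sigma$ be the top eigenvalue of $\mi\BH$ and let $\bg=\br-\alpha\bone$. The vector $(\sigma\BI-\mi\BDelta)\bphi_1=\mi\bar{\BH}\bphi_1$ is a combination of $\bg$ and $\bone$, and~\eqref{eq:phase} says that the coefficient of $\bg$ is nonnegative. A positive multiple of $\bphi_1$ therefore has the form
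\[
\sum_{k\ge0}(\mi\BDelta/\sigma)^k(\bg+b\bone).
\]
Here $\sigma$ and $b$ depend on the noise, but they are only scalars. The vectors $\bg$ and $\bone$ are deterministic. It is thus enough to show, for a fixed $\bw$, that
\[
\|\BDelta^k\bw\|_\infty\le\big(CM\sqrt{pn\log n}\big)^k\|\bw\|_\infty .
\]
A moment of $(\BDelta^k\bw)_i$ is a sum over sequences of $m$ edges, and we keep $m$ of order $\log n$. A new edge contributes a factor $pn$, a repeated edge contributes a factor $m$, and at most half of the edges can be new. This gives $\sqrt{pnm}$ per edge, as required.

\paragraph{Proof sketch for Theorem~\ref{thm:2}}
We write the eigenvalue equation as $\mi\BH\bpsi_1=\xi\BD\bpsi_1$, which is linear in $\BD$, and treat $\BD-\bar{\BD}$ as a second noise matrix. The series now contains products of both noise matrices. A factor $\BD-\bar{\BD}$ is a step that picks an edge without crossing it, and the count is unchanged.

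\vskip0.2cm

In comparison with~\cite{ZL23}, the count replaces the scalar and matrix Bernstein inequalities. The series replaces the $n$ auxiliary eigenvectors, the Davis--Kahan comparisons, and the analysis of the rotation angle. The separate proof for the normalized algorithm disappears. This also avoids a delicate step in~\cite[Section B.5]{ZL23}, where a Euclidean norm $\|(\BD^{-1}\bar{\BD}-\BI)\bz\|$ is bounded by $\|\BD^{-1}\bar{\BD}-\BI\|\,\|\bz\|_\infty$, an inequality that fails for general diagonal matrices.

\appendix

\section{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}\label{s:A}

\subsection{The expected measurement matrix}\label{ss:mean}

Set $\BW=\bar\sigma\BI$ in the unnormalized case and $\BW=\BD$ in the normalized case. Each algorithm takes a top eigenvector $\bpsi$ of $\mi\BW^{-1}\BH$ that satisfies~\eqref{eq:phase}, and sorts by $\BW\Real\bpsi$. Write
\[
\bar{\BW}=\E\BW=\diag(d_1,\dots,d_n),\qquad \BF=\BW-\bar{\BW},\qquad d=\min_i d_i,\qquad \kappa=\max_i d_i/d .
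\]
In the unnormalized case $\BF=0$ and $\kappa=1$. In the normalized case $\kappa\le2/\lambda$ by~\eqref{eq:barD}. Define a probability vector $\bmu$, the centered scores $\bg$, and their standard deviation $s>0$ by
\[
S=\sum_i\frac1{d_i},\qquad \mu_i=\frac1{Sd_i},\qquad \bg=\br-(\bmu^\top\br)\bone,\qquad s^2=\sum_i\mu_ig_i^2 .
\]
Thus $\bg$ is $\br-\alpha\bone$ or $\br-\gamma\bone$, respectively. Since $\bar{\BH}=\eta p(\bg\bone^\top-\bone\bg^\top)$, every $\bz\in\mathbb C^n$ satisfies
\begin{equation}\label{eq:signal}
\mi\bar{\BH}\bar{\BW}^{-1}\bz=\mi\eta pS\Big[(\bmu^\top\bz)\,\bg-\Big(\sum_i\mu_ig_iz_i\Big)\bone\Big].
\end{equation}
Put $\bv=\bg-\mi s\bone$ and $\bar\xi=\eta pSs$. For $\bz=\bv$, the right-hand side equals $\bar\xi\bv$. Hence $\bar{\BW}^{-1}\bv$ and its complex conjugate are eigenvectors of the rank-two matrix $\mi\bar{\BW}^{-1}\bar{\BH}$, with eigenvalues $\bar\xi$ and $-\bar\xi$. So $\bar{\BW}^{-1}\bv$ is its top eigenvector, and it satisfies~\eqref{eq:phase} because its entries sum to $-\mi sS$.

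We need two facts about these quantities. The first is
\begin{equation}\label{eq:barxi}
\frac{\bar\sigma}{\kappa d}\le\bar\xi\le1 .
\end{equation}
The lower bound follows from $\bar\xi^2=(\eta p)^2(\sum_i1/d_i)(\sum_ig_i^2/d_i)$ and $\|\bg\|\ge\|\br-\alpha\bone\|$. In the unnormalized case $\bar\xi=1$. In the normalized case $\bar\xi\le 1$ because $\bar{\BD}^{-1}\bar{\BH}$ has absolute row sums at most one.

The second fact is $\mu_i\le2/n$ for all $i$, which gives
\begin{equation}\label{eq:mu}
s\le\sqrt{2/n}\,\|\bg\|,\qquad \|\bmu\|\le\sqrt{2/n}.
\end{equation}
In the unnormalized case $\mu_i=1/n$. In the normalized case, choose $j$ with $d_j=d$. By~\eqref{eq:barD} we have $d_i\le d+\eta pn|r_i-r_j|$ and $\eta p\sum_i|r_i-r_j|\le d$, so $\sum_id_i\le2nd$. The Cauchy--Schwarz inequality gives $S\ge n/(2d)$, and hence $\mu_i\le1/(Sd)\le2/n$.

\subsection{Proof of the theorems}

Let $L$ be the smallest even integer with $2^L\ge n$, and put $\tau=256M\sqrt{pnL}$. Since $\|\br-\alpha\bone\|\le\sqrt nM$, we have $pn\ge\SNR^2\log n$, so either assumption implies $pn\ge4L$. All the randomness is handled by the next lemma, which is proved in Section~\ref{s:B}.

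\begin{lemma}\label{lem:noise}
Suppose that $pn\ge4L$. With probability at least $1-4n^{-2}$, we have $\|\BDelta\|\le\tau$, $\|\BF\|\le\tau$, and
\[
\|\BP\bw\|_\infty\le(\tau/d)^k\|\bw\|_\infty
\]
for $\bw\in\{\bg,\bone\}$, every $k\ge1$, and every product $\BP$ of $k$ factors from $\{\BDelta\bar{\BW}^{-1},\BF\bar{\BW}^{-1}\}$.
\end{lemma}

\begin{proof}[\bf Proof of Theorems~\ref{thm:1} and~\ref{thm:2}]
We work on the event of Lemma~\ref{lem:noise}, and $q$ stands for both $2$ and $\infty$. Set $\varepsilon=\tau/(d\bar\xi)$. By~\eqref{eq:barxi},
\[
\tau/d\le\varepsilon\le\kappa\tau/\bar\sigma\lesssim\kappa\,\SNR^{-1}.
\]
Taking $C_0$ large makes $\kappa\varepsilon$, and hence $\varepsilon$, smaller than any given absolute constant.

\vskip0.2cm
\noindent{\bf The eigenvalue.}
Since $\|\BF\|\le\varepsilon d$, the matrix $\BW$ is positive definite. The top eigenvalue $\xi$ of $\mi\BW^{-1}\BH$ is then the maximum of $\bz^H(\mi\BH)\bz/\bz^H\BW\bz$. When $\bz^H\bar{\BW}\bz=1$, we have $\|\bz\|^2\le1/d$, so the numerator is within $\tau/d=\varepsilon\bar\xi$ of $\bz^H(\mi\bar{\BH})\bz$ and the denominator is within $\varepsilon$ of $1$. Therefore $t=\xi/\bar\xi$ satisfies
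\[
\frac12\le\frac{1-\varepsilon}{1+\varepsilon}\le t\le\frac{1+\varepsilon}{1-\varepsilon}\le2 .
\]
Define $\BE=(\mi\BDelta/\xi-\BF)\bar{\BW}^{-1}$, and note that $(1/\xi+1)\tau/d\le3\varepsilon$. Expanding $\BE^k$ into $2^k$ products, we obtain from Lemma~\ref{lem:noise} that
\begin{equation}\label{eq:powers}
\|\BE\|\le3\varepsilon,\qquad \|\BE^k\bw\|_q\le(3\varepsilon)^k\|\bw\|_q\quad\text{for } \bw\in\{\bg,\bone\},\ k\ge1 .
\end{equation}

\noindent{\bf The series.}
Take any $\bpsi\ne0$ with $\mi\BH\bpsi=\xi\BW\bpsi$, and let $\by=\bar{\BW}\bpsi$. Then $\by-\BE\by=\BW\bpsi-\mi\BDelta\bpsi/\xi=\mi\bar{\BH}\bpsi/\xi$. By~\eqref{eq:signal},
\begin{equation}\label{eq:key}
\by-\BE\by=a\bg+b\bone,\qquad a=\frac{\mi\,\bmu^\top\by}{ts},\qquad b=-\mi tsa-\bmu^\top\BE\by,
\end{equation}
where the formula for $b$ comes from applying $\bmu^\top$ to the first equation. Using~\eqref{eq:mu}, we get
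\[
\|\by\|\le|a|\big(\|\bg\|+ts\sqrt n\big)+(1+\sqrt2)\|\BE\by\|\le4|a|\,\|\bg\|+9\varepsilon\|\by\| .
\]
Hence $a\ne0$, and we may rescale $\bpsi$ so that $a=1$ and $\|\by\|\lesssim\|\bg\|$. Now $\bone^\top\bpsi=S\bmu^\top\by=-\mi tsS$, so $\bpsi$ is a positive multiple of the eigenvector selected by~\eqref{eq:phase}. Moreover,
\[
|b+\mi s|\le|t-1|s+\|\bmu\|\,\|\BE\by\|\lesssim\varepsilon\|\bg\|/\sqrt n,\qquad |b|\lesssim\|\bg\|/\sqrt n .
\]
Inverting $\BI-\BE$ in~\eqref{eq:key} gives
\[
\by-\bv=(b+\mi s)\bone+\sum_{k\ge1}\big(\BE^k\bg+b\,\BE^k\bone\big).
\]
Since $\|\bone\|_q\|\bg\|/\sqrt n\le\|\bg\|_q$, summing the bounds~\eqref{eq:powers} yields the main estimate
\begin{equation}\label{eq:main}
\|\by-\bv\|_q\lesssim\varepsilon\|\bg\|_q .
\end{equation}

\noindent{\bf Normalization.}
It remains to restate~\eqref{eq:main} for unit vectors. If $\|\bz-\bw\|_q\le\delta\|\bw\|_q$ for both values of $q$, with $\bw\neq0$ and $\delta\le1/2$, then $\|\bw\|/\|\bz\|$ is within $2\delta$ of $1$, and so
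\begin{equation}\label{eq:unit}
\left\|\frac{\|\bw\|}{\|\bz\|}\bz-\bw\right\|_q\le4\delta\|\bw\|_q .
\end{equation}

For the scores, we have $\Real\bv=\bg$ and $\BW\Real\bpsi=(\BI+\BF\bar{\BW}^{-1})\Real\by$, where $\BF\bar{\BW}^{-1}$ is diagonal with entries of modulus at most $\varepsilon$. Thus~\eqref{eq:main} gives
\begin{equation}\label{eq:scores}
\|\BW\Real\bpsi-\bg\|_q\lesssim\varepsilon\|\bg\|_q .
\end{equation}
By~\eqref{eq:unit}, $R(\BW\Real\bpsi,\bg)\lesssim\varepsilon\lesssim\kappa\,\SNR^{-1}$. This is the second bound in each theorem.

For the eigenvectors,~\eqref{eq:main} gives $\|\bpsi-\bar{\BW}^{-1}\bv\|_q\lesssim\varepsilon\|\bv\|_q/d\le\kappa\varepsilon\|\bar{\BW}^{-1}\bv\|_q$. By~\eqref{eq:unit},
\[
\|\bpsi_1-\bar{\bpsi}_1\|_q\lesssim\kappa\varepsilon\|\bar{\bpsi}_1\|_q ,
\]
where $\bpsi_1,\bar{\bpsi}_1$ are to be read as $\bphi_1,\bar{\bphi}_1$ in the unnormalized case. In particular $\beta$ is well defined. It minimizes $\|\bpsi_1-\beta\bar{\bpsi}_1\|$ over the unit circle, so $|1-\beta|=\|\bar{\bpsi}_1-\beta\bar{\bpsi}_1\|\le2\|\bpsi_1-\bar{\bpsi}_1\|\lesssim\kappa\varepsilon$. Hence $\|\bpsi_1-\beta\bar{\bpsi}_1\|_\infty\lesssim\kappa^2\,\SNR^{-1}\|\bar{\bpsi}_1\|_\infty$, which is the first bound in each theorem.
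\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:disp}]
By~\eqref{eq:scores}, items $i$ and $j$ can be misordered only if $|r_i-r_j|\le C\varepsilon\|\bg\|_\infty$, for an absolute constant $C$. For each $i$, at most $2C\varepsilon\|\bg\|_\infty/\omega$ items $j\ne i$ are this close.
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}: products of noise matrices}\label{s:B}

\subsection{Counting walks}

Call a random matrix $\BA$ \emph{admissible} if it has one of the two forms
\[
\BA=\sum_{i\ne j}\zeta_{ij}\,\be_i\be_j^\top\quad\text{(it moves)},\qquad\qquad
\BA=\sum_{i\ne j}\zeta_{ij}\,\be_i\be_i^\top\quad\text{(it stays)},
\]
where the sums are over ordered pairs and each $\zeta_{ij}$ is a real function of $H_{ij}$ with
\[
\E\zeta_{ij}=0,\qquad|\zeta_{ij}|\le1,\qquad\E|\zeta_{ij}|\le p .
\]
Different admissible matrices may be dependent or equal. We use only that variables attached to different unordered pairs $\{i,j\}$ are independent. Put $\theta=16\sqrt{pnL}$.

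\begin{lemma}\label{lem:count}
Suppose that $pn\ge4L$ and $1\le k\le L$. For admissible $\BA_1,\dots,\BA_k$, a fixed $\bw\in\mathbb R^n$, and a fixed index $i$,
\[
\mathbb P\big(|(\BA_1\cdots\BA_k\bw)_i|>\theta^k\|\bw\|_\infty\big)\le16^{-L}.
\]
\end{lemma}

\begin{proof}
Assume $\|\bw\|_\infty=1$. The entry $X=(\BA_1\cdots\BA_k\bw)_i$ is a sum over walks of $k$ steps from $i$. At step $\ell$, the walk is at a vertex $i_\ell$, picks $j_\ell\ne i_\ell$, and collects the variable $\zeta^{(\ell)}_{i_\ell j_\ell}$ of $\BA_\ell$. It then moves to $j_\ell$ or stays at $i_\ell$, according to the form of $\BA_\ell$. At its endpoint it collects an entry of $\bw$.

Take the even exponent $h=2\lceil L/k\rceil$, so that $m=kh$ satisfies $2L\le m\le4L\le pn$. Listing the steps of $h$ such walks one after another, we obtain
\begin{equation}\label{eq:walks}
\E X^h\le\sum_{j_1,\dots,j_m}\Big|\E\prod_{\ell=1}^m\zeta^{(\ell)}_{i_\ell j_\ell}\Big| ,
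\end{equation}
where superscripts are read modulo $k$ and each $i_\ell$ is determined by $j_1,\dots,j_{\ell-1}$.

Call step $\ell$ \emph{new} if the pair $\{i_\ell,j_\ell\}$ has not occurred before, and consider a term with $\nu$ new steps. Its expectation factors over the $\nu$ distinct pairs. Each factor has modulus at most $p$, and it vanishes if its pair occurs only once. So the term is at most $p^\nu$, and it is zero unless $\nu\le m/2$.

There are at most $2^m$ choices for the set of new steps. At a new step, $j_\ell$ has at most $n$ possible values. At any other step it has at most $m$, because it is determined by $i_\ell$ and one of the earlier pairs. Since $m\le pn$, it follows from~\eqref{eq:walks} that
\[
\E X^h\le2^m\max_{\nu\le m/2}(pn)^\nu m^{m-\nu}=2^m(pnm)^{m/2}\le(\theta/4)^m .
\]
Markov's inequality gives $\mathbb P(|X|>\theta^k)\le4^{-m}\le16^{-L}$.
\end{proof}

\subsection{The union bound}

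\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
We have $|H_{ij}|\le2M$ and $\E|H_{ij}|\le2Mp$. Hence $\BDelta_0=\BDelta/(4M)$ and $\BF_0=\BF/(4M)$ are admissible: the first moves and the second stays. They remain admissible after multiplication on the right by $d\bar{\BW}^{-1}$, a deterministic diagonal matrix with entries in $(0,1]$. Apply Lemma~\ref{lem:count}, for every $i$, to
\[
(\BDelta_0^L\be_i)_i,\qquad(\BF_0\bone)_i,\qquad(\BP_0\bg)_i,\qquad(\BP_0\bone)_i,
\]
where $\BP_0=(d/(4M))^k\BP$ and $\BP$ runs over the $2^{L+1}-2$ products of length $1\le k\le L$ in the statement. These are at most $4n2^L$ bounds, so they all hold except with probability $4n8^{-L}\le4n^{-2}$.

On this event, $\|\BF_0\|=\|\BF_0\bone\|_\infty\le\theta$. Since $\mi\BDelta_0$ is Hermitian and $L$ is even,
\[
\|\BDelta_0\|^L\le|\Tr\BDelta_0^L|\le n\theta^L\le(2\theta)^L .
\]
For $\bw\in\{\bg,\bone\}$, a product of length $k\le L$ satisfies $\|\BP_0\bw\|_\infty\le\theta^k\|\bw\|_\infty$. For a product of length $k>L$, the operator norms suffice:
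\[
\|\BP_0\bw\|_\infty\le(2\theta)^k\sqrt n\,\|\bw\|_\infty\le(4\theta)^k\|\bw\|_\infty .
\]
As $\tau=4M\cdot4\theta$, all the claims follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFWZ20} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48(3), 2020.

\bibitem{CCF21} Y.~Chen, C.~Cheng, and J.~Fan. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Annals of Statistics}, 49(1), 2021.

\bibitem{CFMW19} Y.~Chen, J.~Fan, C.~Ma, and K.~Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics}, 47(4), 2019.

\bibitem{DCT21} A.~d'Aspremont, M.~Cucuringu, and H.~Tyagi. Ranking and synchronization from pairwise measurements via SVD. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{DLS21} S.~Deng, S.~Ling, and T.~Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. \emph{Journal of Machine Learning Research}, 22, 2021.

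\bibitem{EBW18} J.~Eldridge, M.~Belkin, and Y.~Wang. Unperturbed: Spectral analysis beyond Davis--Kahan. In \emph{Algorithmic Learning Theory}, 2018.

\bibitem{EKYY13} L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau, and J.~Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law. \emph{Annals of Probability}, 41(3B), 2013.

\bibitem{FK81} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1(3), 1981.

\bibitem{LWW26} F.~Liu, K.~Wang, and W.~Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.

\bibitem{TV25} B.~Tran and V.~Vu. Fast exact recovery of noisy matrix from few entries: The infinity norm approach. arXiv:2501.19224, 2025.

\bibitem{ZB18} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM Journal on Optimization}, 28(2), 2018.

\bibitem{ZL23} Z.~S.~Zhong and S.~Ling. Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808, 2023. Theorem and section numbers refer to this version.

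\bibitem{ZL26} Z.~S.~Zhong and S.~Ling. High-order perturbation and inference for low-rank models: A unified and deterministic framework. arXiv:2612.36419, 2026.

\end{thebibliography}

\end{document}
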